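# Performance bounds for optimal directed average consensus on bounded-degree graphs using multiway cuts and twin paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the linear quadratic (LQ) cost of average consensus can be on a connected $n$-node graph of bounded degree. The weights must be nonnegative, doubly stochastic, constant in time, and supported within a fixed number of hops. For reversible weights, the answer is of the order of the average effective resistance. We show that without reversibility the optimal cost lies between constant multiples of $n^{-1}\sum_{k\ge2}h_k^{-1}$ and $n^{-1}\sum_{k\ge2}h_k^{-p}$. Here $h_k$ are the multiway Cheeger constants, $p\in(1,2]$ is arbitrary, and the number of hops depends only on $p$. The cost can be kept bounded on every bounded-degree family of isoperimetric dimension greater than one, even when the average resistance is almost linear in $n$. Dimension one does not suffice. On geometric graphs with bounded parameters in dimension $d\ge2$, we obtain mean square error $O(t^{-q})$ for every $q<d$, with a number of hops independent of $n$. The exponent $d$ cannot be exceeded.

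**Key words.** Directed graph, Effective resistance, Linear consensus, Multiway Cheeger constant

## 1. Introduction

In a linear consensus algorithm, each agent repeatedly replaces its number by a convex combination of the numbers held by nearby agents. If the weight matrix $P$ is doubly stochastic, the common limit is the initial average. The linear quadratic (LQ) cost $J(P)$ is the mean square error per agent, summed over time. It is also the steady-state disagreement when every update is perturbed by independent noise. A basic question is therefore which networks allow $J(P)$ to stay bounded as the number $n$ of agents grows.

Three lines of work bear on this question:

- **Eigenvalue calculation.** For translation-invariant weights on $d$-dimensional tori, the cost has order $n$, $\log n$, and $1$ for $d=1$, $d=2$, and $d\ge3$, and the error decays like $t^{-d/2}$ [2, 11]. For normal Laplacians, edge directions do not change the continuous-time cost [18].
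- **Effective resistance.** Lovisari, Garin, and Zampieri [17] showed that the cost of a reversible matrix is comparable to an average effective resistance. Yonaiyama and Sato [20] extended the upper bound to all consensus matrices, and the lower bound to those commuting with their time reversal $P^*$. They asked for lower bounds under weaker assumptions.
- **Nonreversible acceleration.** Lifted chains mix faster by giving the agents additional states [8, 6, 13]. Biased weights accelerate consensus but lose the average [12]. Oriented planar lattices can be transient [5, 4]. Fast transport alone does not control the LQ cost: on the lazy directed cycle it still has order $n$.

In this paper, we show that for the best nonreversible weights, cuts take the place of resistances. Our main contribution is a pair of bounds, valid on every connected graph of bounded degree, in terms of the multiway Cheeger constants $h_k$ (Theorems 3.1 and 3.2). They give an exact criterion for error decay $O(t^{-1-s})$ with some $s>0$ (Corollary 3.3). They also show that the critical isoperimetric dimension for bounded cost is one. We use two methods:

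1. We introduce *twin pairs*, two identical directed subnetworks that listen to the same nodes. Their outputs behave as if joined by a unit resistor, however far apart they are. This is a long-range counterpart of the back-and-forth path of [20].
2. We place such resistors at all scales of an arbitrary bounded-degree graph, with bounded overlap. This step uses region growing and spreading metrics [16, 10], randomized rounding [19], and grouping of terminals as in constant-congestion routing [7].

**Table 1.** Approaches to the LQ cost.

| Method | Target class | Governing quantity | Cost on the two-dimensional torus |
|---|---|---|---|
| [2, 11] | Translation invariant | Fourier symbol | $\Theta(\log n)$ |
| [17] | Reversible | Effective resistance | $\Theta(\log n)$ |
| [20] | $P^*P=PP^*$ | Effective resistance | $\Theta(\log n)$ |
| This paper | Best doubly stochastic, bounded range | Multiway cuts | $\Theta(1)$ |

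For geometric graphs with bounded parameters in dimension $d\ge2$, we also reach every decay exponent below $d$, which is twice the classical exponent (Theorem 4.3). On lattices, the rate $t^{-d}$ was obtained in [3] by a second-order iteration with time-varying signed coefficients. We use one fixed nonnegative matrix and one number per agent.

Our matrices let agents communicate over $K$ hops of the given graph, and need not use all its edges. The constant $K$ is independent of $n$ but very large, so the results concern scaling laws rather than practical designs.

Section 2 gives definitions, Section 3 proves the general bounds, Section 4 treats applications, and Section 5 lists open problems.

### Notations

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. We write $\partial S$ for the set of edges with exactly one end in $S$. For a vector $f$ on the nodes of an undirected multigraph $H$, put
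$$\mathcal E_H(f)=\sum_{\{x,y\}\in E(H)}(f_x-f_y)^2,\qquad \operatorname{Var}(f)=\min_{c}\|f-c\mathbf 1\|^2,\qquad \operatorname{osc}_W(f)=\max_{x,y\in W}|f_x-f_y|.$$

A *form* is a positive semidefinite quadratic form. An inequality in $f$ holds *under $N$ constraints* if it holds on a linear subspace of codimension at most $N$. In particular, it holds for all $f$ if $N<1$. The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters of the statement at hand.

## 2. Preliminaries

### 2.1. Consensus matrices and the LQ cost

As in [20], a *consensus matrix* is an irreducible stochastic matrix $P$ with positive diagonal. Let $\pi$ be its invariant measure, $\Pi=\operatorname{diag}(\pi)$, and $P^*=\Pi^{-1}P^{\mathsf T}\Pi$. We say that $P$ has *range $K$* if $P_{xy}=0$ whenever $x$ and $y$ are more than $K$ hops apart in $G$. Define
$$F_P(t)=\|P^t-\mathbf 1\pi^{\mathsf T}\|_{\mathrm F}^2,\qquad J(P)=\frac1n\sum_{t\ge0}F_P(t).$$
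For uncorrelated centered initial values of unit variance, $F_P(t)/n$ is the mean square error per agent at time $t$.

### 2.2. Effective resistance and multiway Cheeger constants

The average effective resistance of $G$ is
$$\bar{\mathcal R}(G)=\frac1{2n^2}\sum_{x,y}\mathcal R_{xy}=\frac1n\sum_{k=2}^n\frac1{\lambda_k},$$
where $\lambda_k$ are the Laplacian eigenvalues. We will replace $\lambda_k$ by the *$k$-way Cheeger constant* (see [15])
$$h_k=\min_{S_1,\dots,S_k}\ \max_i\frac{|\partial S_i|}{|S_i|},\qquad 2\le k\le n,$$
where the sets are disjoint and nonempty. On grids, $\lambda_k$ has order $h_k^2$.

The sequence $h_k$ is nondecreasing, and $k/n\le h_k\le\Delta$. Hence $\mathcal N_p:=\max_{k\ge2}k\,h_k^{-p}$ satisfies
$$\Delta^{-p}n\le\mathcal N_p\le2\sum_{k=2}^nh_k^{-p}.\tag{2.1}$$

### 2.3. Two elementary lemmas

**Lemma 2.1.** Let $\mathcal D$ be a form, and let $\ell_i$ be linear functionals with $\ell_i^2\le a_i\mathcal D$. For every $T>0$, we have $\sum_i\ell_i^2\le T\mathcal D$ under $\lfloor T^{-1}\sum_ia_i\rfloor$ constraints.

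*Proof.* Write $\mathcal D(f)=\|Af\|^2$ and $\ell_i(f)=b_i^{\mathsf T}Af$ with $\|b_i\|^2\le a_i$. The matrix $\sum_ib_ib_i^{\mathsf T}$ has trace at most $\sum_ia_i$. Require $Af$ to be orthogonal to its eigenvectors with eigenvalue above $T$. ∎

**Lemma 2.2.** Let $u$ be a positive integer. A tree with at least $u$ nodes and maximum degree at most $\Delta$ can be partitioned into subtrees, each with between $u$ and $(\Delta+1)u$ nodes and diameter at most $2u-2$.

*Proof.* Root the tree. While at least $u$ nodes remain, remove the subtree of a deepest node that has at least $u$ descendants, itself included. Attach the remainder to the last piece. Each piece consists of one node and at most $\Delta$ branches with fewer than $u$ nodes each. ∎

## 3. Performance analysis of directed consensus using multiway cuts

The following two theorems are our main result.

**Theorem 3.1.** Let $P$ be any consensus matrix of range $K$ on $G$, and let $\chi=\pi_{\max}/\pi_{\min}$. Then $F_P(t)\ge k/(16\chi)$ whenever $k\ge2$ and $t\le(4\chi\Delta^Kh_k)^{-1}$. Consequently,
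$$J(P)\ge\frac1{64\chi^2\Delta^K}\cdot\frac1n\sum_{k=2}^n\frac1{h_k}.$$

**Theorem 3.2.** Let $1<p\le2$. There are $K,s>0$ depending only on $p$, and $C,\theta>0$ depending only on $p$ and $\Delta$, with the following property. Every connected graph $G$ with $n\ge2$ nodes and maximum degree at most $\Delta$ has a doubly stochastic consensus matrix $P$ of range $K$, with all nonzero entries at least $\theta$, such that
$$F_P(t)\le C\mathcal N_p(1+t)^{-1-s}\quad(t\ge0),\qquad J(P)\le\frac Cn\sum_{k=2}^n\frac1{h_k^{p}}.$$

**Corollary 3.3.** For a family of connected graphs of bounded degree, the following are equivalent, with all constants uniform over the family.

1. For some $s>0$, there are doubly stochastic consensus matrices of bounded range with $F_P(t)/n\le C(1+t)^{-1-s}$.
2. For some $p>1$, we have $h_k\ge c(k/n)^{1/p}$ for all $k\ge2$.

*Proof.* Given 1, take $t=\lfloor(4\Delta^Kh_k)^{-1}\rfloor$ in Theorem 3.1 to obtain 2 with $p=1+s$. Given 2, we may assume $p\le2$. Then $\mathcal N_p\le Cn$, and Theorem 3.2 applies. ∎

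### 3.1. A lower bound for $J(P)$

The lower bound is a multiway version of the usual conductance argument (see [6]).

*Proof of Theorem 3.1.* Let $S_1,\dots,S_k$ attain $h_k$, and let $X_t$ be the stationary chain. At most $\Delta^K|\partial S_i|$ nodes of $S_i$ are within distance $K$ of its complement. A union bound over the steps gives
$$\Pr(X_t\notin S_i\mid X_0\in S_i)\le t\chi\Delta^Kh_k\le\tfrac14.$$

The vectors $\varphi_i=\Pi^{1/2}\mathbf 1_{S_i}/\sqrt{\pi(S_i)}$ are orthonormal. For $A=\Pi^{1/2}(P^t-\mathbf 1\pi^{\mathsf T})\Pi^{-1/2}$, we obtain
$$\sum_i\varphi_i^{\mathsf T}A\varphi_i\ge\tfrac34k-1\ge\tfrac14k.$$
By Cauchy–Schwarz, $k/16\le\|A\|_{\mathrm F}^2\le\chi F_P(t)$.

In particular, $16\chi F_P(t)$ is at least the number of $k\ge2$ with $t\le(4\chi\Delta^Kh_k)^{-1}$. Summing over $t\ge0$ completes the proof. ∎

### 3.2. Twin pairs and the augmented graph

A *network* is a connected directed multigraph in which every node has equal indegree and outdegree. An arc $(x,y)$ means that $x$ listens to $y$. Loops are discarded. If all indegrees are at most $D$, put $\theta=1/(2D)$ and
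$$(Pf)_x=f_x+\theta\sum_{\text{arcs }(x,y)}(f_y-f_x).$$
This is a doubly stochastic consensus matrix with nonzero entries at least $\theta$.

A *twin pair* consists of disjoint node sets $Z,Z'$ and a bijection $z\mapsto z'$ between them with the following property. Put $v'=v$ for $v\notin Z$. Then, for each $z\in Z$, the arcs leaving $z'$ are exactly the images $(z',v')$ of the arcs $(z,v)$ leaving $z$. A *tip* is a node of $Z$ to which some node outside $Z$ listens.

Given a list of twin pairs, the *augmented graph* $H$ has one undirected edge for every arc, and an extra edge $\{\xi,\xi'\}$ for every tip $\xi$ of every pair. The extra edges use no communication, yet they count in the following estimate.

**Lemma 3.4.** Consider a network with $n$ nodes and indegrees at most $D$, in which each node belongs to at most $D$ of the listed twin pairs. Let $\mathcal N\ge n$ and $q>0$. Suppose that for every $T\ge1$,
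$$\operatorname{Var}(f)\le C_0T\,\mathcal E_H(f)\quad\text{under }\mathcal NT^{-q}\text{ constraints}.\tag{3.1}$$
Then $F_P(t)\le C\mathcal N(1+t)^{-q}$, where $C$ depends only on $C_0$, $D$, and $q$.

*Proof.* Since $P$ is doubly stochastic and $P_{xx}\ge1/2$,
$$\|f\|^2-\|Pf\|^2=\sum_x\sum_{\{y,z\}}P_{xy}P_{xz}(f_y-f_z)^2\ge\frac\theta2\sum_{\text{arcs }(x,y)}(f_x-f_y)^2.$$

For a twin pair, let $\delta_t(z)=(P^tf)_z-(P^tf)_{z'}$ for $z\in Z$. The inputs from outside cancel, so $\delta_{t+1}=P_{ZZ}\delta_t$, where $P_{ZZ}$ is the principal submatrix. Its row and column sums are at most $1$, and the column sum at a tip is at most $1-\theta$. Jensen's inequality gives
$$\|\delta_t\|^2-\|\delta_{t+1}\|^2\ge\theta\sum_{\text{tips }\xi}\delta_t(\xi)^2.$$
Also, $\|\delta_0\|^2\le2\sum_{z\in Z\cup Z'}f_z^2$. Summing both estimates over time, and the second over all pairs, yields
$$\sum_{t\ge0}\mathcal E_H(P^tf)\le C_1\|f\|^2,\qquad C_1=(2+2D)/\theta.\tag{3.2}$$

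Let $U\subseteq\mathbf 1^\perp$ be spanned by the Laplacian eigenvectors of $H$ with eigenvalue below $(C_0T)^{-1}$. By (3.1), $\dim U\le\mathcal NT^{-q}$. Every $f\perp\mathbf 1$ satisfies
$$\|f\|^2\le\|\operatorname{proj}_Uf\|^2+C_0T\mathcal E_H(f).$$

Apply this to the columns of $P^j-\mathbf 1\mathbf 1^{\mathsf T}/n$. That matrix is a contraction, so the projections contribute at most $\dim U$. Sum over $t\le j<2t$, and use (3.2) and the monotonicity of $F_P$:
$$tF_P(2t)\le t\mathcal NT^{-q}+C_0C_1TF_P(t).$$
For $t\ge t_0:=2^{q+1}C_0C_1$, the choice $T=t/t_0$ gives
$$(2t)^qF_P(2t)\le\tfrac12t^qF_P(t)+(2t_0)^q\mathcal N.$$
Since $F_P\le n\le\mathcal N$, iteration proves the lemma. ∎

Replacing one-step dissipation by dissipation summed over time, as in (3.2), is also the idea behind space-time Poincaré inequalities [1]; see [9] for recent developments.

### 3.3. Links and buses

Fix an even integer $a\ge2$. We define links recursively.

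- A *link of depth $0$* from $x$ to $y$ is the arc $(x,y)$.
- A *chain of depth $j$* from $x$ to $y$ consists of links of depth $j$ from $z_{i-1}$ to $z_i$ for $1\le i\le a$, where $z_0=x$ and $z_a=y$.
- A *link of depth $j+1$* from $x$ to $y$ is the union of two chains of depth $j$, one from $x$ to $y$ and one from $y$ to $y$.

All nodes other than $x$ and $y$ are new. We call them *interior*, and in this section we attach no other arcs to them. The two ends may be identified after the construction.

**Lemma 3.5.** A link of depth $j$ from $x$ to $y$ has the following properties.

- (a) It changes outdegree minus indegree exactly as the arc $(x,y)$ does. At most $2^j$ of its arcs enter any node.
- (b) Its interior contains twin pairs, at most $j$ through any node, such that in the augmented graph $x$ is within distance $3$ of $y$ and every interior node is within distance $3aj$ of $y$.
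- (c) Its nodes can be placed at positions $0,\dots,a^j$, with $x$ at $0$ and $y$ at $a^j$, so that every arc joins consecutive positions and at most $3^j$ arcs join any two of them.

*Proof.* We use induction on $j$, the case $j=0$ being clear. Property (a) follows directly from the recursion. So does the fact that $x$ meets only one arc, which leaves $x$.

For (b), let $Z$ and $Z'$ be the interiors of the two chains. Nodes of $Z$ listen only to $Z\cup\{y\}$, and the second chain is a copy of the first with the same end $y$. Thus $Z,Z'$ is a twin pair, which we add to the pairs of the smaller links. If $x$ listens to $\xi\in Z$, then $y$ listens to $\xi'$. Hence $x,\xi,\xi',y$ is a path in the augmented graph. Each $z_i$ with $i\ge1$, in either chain, is within distance $3(a-1)$ of $y$, which gives the bound for interior nodes.

For (c), place $z_i$ at $ia^{j-1}$ in the first chain and at $a^j-\min(i,a-i)a^{j-1}$ in the second. Each of the $a$ intervals of length $a^{j-1}$ then carries at most three smaller links, possibly reversed. ∎

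A *wire* in a graph is a connected set of at least two nodes. The next lemma nearly short-circuits a wire using boundedly many new nodes per node.

**Lemma 3.6.** Let $W$ be a wire and $m$ a positive integer. There is a network containing $W$, called a *bus*, with the following properties.

- Each new node has a *host* in $W$. Each node of $W$ hosts itself and at most $6^m$ new nodes.
- The hosts of the ends of any arc are within distance $3$.
- Indegrees are at most $4^m$. Twin pairs contain only new nodes, and at most $m$ contain any given node.
- The augmented graph has diameter at most $24m|W|^{1/m}$.

*Proof.* Let $a$ be the least even integer with $a\ge|W|^{1/m}$, so that $a\le2|W|^{1/m}$. The nodes of a connected graph have a cyclic order in which consecutive nodes are within distance $3$ [14]. By listing each entry at most $2^m$ times in succession, we obtain such a cyclic sequence $x_0,\dots,x_{a^m}=x_0$ covering $W$.

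For all $0\le j<m$ and $0\le i<a^{m-j}$, insert a link of depth $j$ from $x_{ia^j}$ to $x_{(i+1)a^j}$. Assign hosts by Lemma 3.5(c). The links of each depth form a cycle, so indegrees equal outdegrees. Each position receives at most $\sum_{j<m}2\cdot3^j\le3^m$ new nodes. The bounds on degrees and twin pairs follow from Lemma 3.5.

The base-$a$ expansion of $i$ shows that $x_i$ is within distance $3am$ of $x_0$ in the augmented graph. Every node is therefore within distance $6am$ of $x_0$. ∎

The new nodes will be played by existing agents. We say that a network is *over* a graph $G'$ if:

- it contains the nodes of $G'$, which lie in no twin pair, and both orientations of the edges of $G'$;
- every node has a host in $G'$, and nodes of $G'$ host themselves;
- the hosts of the ends of any arc are within distance $3$.

Its *load* is the largest number of nodes with the same host.

**Lemma 3.7.** Suppose that the agents are partitioned into blocks indexed by the nodes of $G'$, each with between $M$ and $M'$ agents. A network over $G'$ of load at most $M$ that satisfies (3.1) yields a network on the agents that satisfies (3.1) with $2M'C_0+1$ in place of $C_0$. Its twin pairs are the same, its indegrees are larger by at most $M'$, and its arcs join blocks within distance $3$.

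*Proof.* Identify the nodes hosted by $v$ with distinct agents of block $v$. Join each remaining agent $z$ of that block to $v$ by two opposite arcs. If $g$ is the restriction of $f$ to the original network, then
$$\operatorname{Var}(f)\le2\sum_z(f_z-f_v)^2+2M'\operatorname{Var}(g).$$
The first term is the energy of the added arcs. ∎

### 3.4. Placing the wires

We now choose the sets to be short-circuited.

**Proposition 3.8.** For $1<p\le2$ there are $\gamma\in(0,1)$ and $K_1$, depending only on $p$, such that the following holds. Let $\mathcal N\ge n$, and suppose that
$$k\le\mathcal N\phi^p\quad\text{whenever }k\ge2\text{ disjoint nonempty sets satisfy }|\partial S_i|\le\phi|S_i|.\tag{3.3}$$
Then $G$ has a family $\mathcal W$ of wires, with repetitions allowed, such that:

- (a) every node lies in at most $K_1$ wires;
- (b) $\sum_{W}|W|^{1+\gamma}\le C\mathcal N$;
- (c) for every form $\mathcal D\ge\mathcal E_G+\sum_W|W|^{-\gamma}\operatorname{osc}_W^2$ and every $T\ge1$, we have $\operatorname{Var}\le CT\mathcal D$ under $C\mathcal NT^{-1-\gamma}$ constraints.

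Here $C$ depends only on $p$ and $\Delta$.

We first treat a single scale. Put $\varepsilon=p-1$ and $\kappa=\lceil28/\varepsilon\rceil$.

**Lemma 3.9.** Under the same assumptions, for every integer $r\ge4\Delta$ there is a family $\mathcal W_r$ of wires such that:

- (a) every node lies in at most $\kappa+4$ wires, and every wire has at most $r^{2\kappa}$ nodes;
- (b) $\sum_W|W|\le C\mathcal Nr^{-\varepsilon/2}$;
- (c) for every form $\mathcal D\ge\mathcal E_G+\sum_W\operatorname{osc}_W^2$, we have $\operatorname{Var}\le Cr^{\kappa+1}\mathcal D$ under $C\mathcal Nr^{-\kappa-4}$ constraints.

*Proof.* **Step 1: cells.** Let $Y$ be a maximal set of nodes with pairwise distances greater than $2r$. The balls of radius $r$ around its points are disjoint, and at most $n/r^2$ of them have more than $r^2$ nodes.

Each remaining ball contains a concentric ball $S$ of radius less than $r$ that grows by a factor at most $r^{2/r}\le1+4r^{-1}\log r$ when its radius increases by one. Thus $|\partial S|\le4\Delta r^{-1}(\log r)|S|$. By (3.3),
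$$|Y|-1\le nr^{-2}+\mathcal N(4\Delta r^{-1}\log r)^p\le C\mathcal Nr^{-1-\varepsilon/2}.$$

Take a breadth-first forest rooted at $Y$, which has depth at most $2r$. Add $|Y|-1$ edges to obtain a spanning tree $\mathcal T$. Let $\mathcal T_0$ be the subtree consisting of $Y$, the added edges, and the forest paths from their ends to $Y$. It has at most $(4r+1)(|Y|-1)\le C\mathcal Nr^{-\varepsilon/2}$ edges.

Put $u=r^\kappa$ and partition $\mathcal T$ into *cells* by Lemma 2.2. If $n<u$, use a single cell. For each cell $Q$, take $Q\cap\mathcal T_0$ as a wire if it has at least two nodes. These wires are disjoint, and their total size is at most twice the number of edges of $\mathcal T_0$.

The tree path between two nodes of $Q$ stays in $Q$. It has at most $4r$ edges outside $\mathcal T_0$, and its other edges form a single path in $Q\cap\mathcal T_0$. Hence every $\mathcal D$ as in (c) satisfies
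$$\sum_Q\operatorname{osc}_Q^2\le8r\mathcal D.\tag{3.4}$$
Let $N$ be the number of cells. If $N=1$, then (3.4) proves the lemma. Otherwise $2\le N\le n/u$, and we set $w=\min(N,r^4)$ and $b=r^{10}$.

**Step 2: few cells are poorly connected.** Call $Q$ *bad* if some set $S_Q\supseteq Q$ meets fewer than $w$ cells and has $|\partial S_Q|<b$. Call it *good* otherwise. Suppose there are $N_{\rm bad}>0$ bad cells.

Draw an arrow from each bad $Q$ to the other bad cells met by $S_Q$. All outdegrees are below $w$, so every subgraph has average total degree below $2w$. We can therefore choose greedily $l\ge N_{\rm bad}/(2w)$ bad cells $Q_1,\dots,Q_l$ with no arrows between them.

The sets $S_{Q_i}\setminus\bigcup_{j<i}S_{Q_j}$ are disjoint, and the $i$th contains $Q_i$. Each of their boundary edges lies in some $\partial S_{Q_j}$ and is counted at most twice. At least $l/2$ of these sets thus have at most $4b$ boundary edges.

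So there are at least $N_{\rm bad}/(4w)$ disjoint sets with $|\partial S|\le(4b/u)|S|$. There are also at least two such sets, namely $S_{Q_1}$ and its complement, since each contains a cell. By (3.3) and $\varepsilon\kappa\ge28$,
$$N_{\rm bad}\le4w\mathcal N(4b/u)^p\le C\mathcal Nr^{-\kappa-4}.\tag{3.5}$$

**Step 3: fractional routing.** We claim that each good cell $Q$ can be given a random path starting in $Q$, possibly a single node, such that:

1. the path has at most $r^{2\kappa}$ nodes and ends in any given cell with probability at most $1/w$;
2. for every edge, the expected number of these paths that use it is at most $4w/b$.

The distributions satisfying condition 1 form a polytope. By the minimax theorem and continuity, it suffices to show that for any positive edge lengths $\omega$ there are such distributions with total expected length at most $4w\,\omega(E)/b$.

Let $d_\omega$ be the resulting distance, with the distance between sets defined as the minimum. Let $\rho_Q$ be the distance from $Q$ to its $w$th nearest cell, counting $Q$ itself. Choose uniformly one of the $w$ nearest cells and take a shortest path to it.

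This path has length at most $\rho_Q$. All its nodes except the last lie in cells at distance less than $\rho_Q$ from $Q$, and there are fewer than $w$ such cells. It therefore has at most $(\Delta+1)uw\le r^{2\kappa}$ nodes, so condition 1 holds.

For $0\le t<\rho_Q$, the set $\{x:d_\omega(Q,x)\le t\}$ meets fewer than $w$ cells. Since $Q$ is good, it has at least $b$ boundary edges. Integrating over $t<\rho_Q/2$ gives
$$b\rho_Q/2\le\omega(E_Q),$$
where $E_Q$ consists of the edges having an end $x$ with $d_\omega(Q,x)<\rho_Q/2$.

A fixed $x$ satisfies this inequality for fewer than $w$ good cells. Indeed, if $Q$ has the largest $\rho_Q$ among them, they are all at distance less than $\rho_Q$ from $Q$. Each edge thus lies in fewer than $2w$ of the sets $E_Q$. Hence $\sum_Q\rho_Q\le4w\,\omega(E)/b$, proving the claim.

**Step 4: rounding.** For each good cell, sample $r^4$ paths from its distribution, all independently. Let $X_v$ count the sampled paths that contain $v$ and have at least one edge. It is a sum of independent Bernoulli variables, and
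$$\mathbb EX_v\le\Delta r^4\cdot4w/b\le1/r.$$

Among the paths with at least one edge, discard those containing a node with $X_v\ge\kappa+4$, and take the others as wires. This gives (a). The number of discarded paths is at most $\sum_vX_v(X_v-1)\cdots(X_v-\kappa-3)$, whose expectation is at most $nr^{-\kappa-4}$.

Define an $N\times N$ stochastic matrix $A$ as follows. For good $Q$, let $A_{QQ'}$ be the fraction of all its sampled paths that end in $Q'$. For bad $Q$, let $A_{QQ'}=1/N$. Put $B=A-\mathbf 1\mathbf 1^{\mathsf T}/N$. A bad row of $B$ vanishes, and a good row has expected squared norm at most $r^{-4}+1/w-1/N\le2r^{-4}$.

By Markov's inequality, we can fix an outcome with at most $4nr^{-\kappa-4}$ discarded paths and
$$\sum_vX_v\le4n/r,\qquad\|B\|_{\mathrm F}^2\le8nr^{-\kappa-4}.$$
Together with Step 1, this gives (b).

**Step 5: the inequality.** Let $g_Q$ be the value of $f$ at a fixed node of $Q$, and let $\tilde g$ be $g$ minus its mean. For good $Q$, let $\ell_Q(f)$ be the average, over its sampled paths, of $f_y-g_{Q'}$, where $y\in Q'$ is the end of the path. By Cauchy–Schwarz and (3.4),
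$$\ell_Q^2\le8r\mathcal D\sum_{Q'}A_{QQ'}^2.$$

We impose the following conditions:

- $f$ has equal values at the two ends of each discarded path.
- $g_Q=(Ag)_Q$ for each bad cell.
- $\|B\tilde g\|\le\|\tilde g\|/2$. By Lemma 2.1, this takes at most $4\|B\|_{\mathrm F}^2$ constraints.
- $\sum_Q\ell_Q^2\le16r\mathcal D$. Since $\|A\|_{\mathrm F}^2=\|B\|_{\mathrm F}^2+1$, this takes at most $\lfloor(\|B\|_{\mathrm F}^2+1)/2\rfloor\le\|B\|_{\mathrm F}^2$ constraints.

By (3.5) and Step 4, the total is at most $C\mathcal Nr^{-\kappa-4}$.

For a path from $x\in Q$ to $y\in Q'$, write
$$g_Q-g_{Q'}=(g_Q-f_x)+(f_x-f_y)+(f_y-g_{Q'}).$$
Average over the paths of $Q$, square, and sum over good cells. This gives $\|g-Ag\|^2\le3(8r+1+16r)\mathcal D(f)$. Since $g-Ag=\tilde g-B\tilde g$, we have $\|\tilde g\|\le2\|g-Ag\|$. Finally,
$$\operatorname{Var}(f)\le2(\Delta+1)u\Big(\sum_Q\operatorname{osc}_Q(f)^2+\|\tilde g\|^2\Big)\le Cr^{\kappa+1}\mathcal D(f).\qquad∎$$

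*Proof of Proposition 3.8.* Let $r_0=\max(4\Delta,2^{\kappa+2})$ and $r_{j+1}=\lceil r_j^{1+1/(\kappa+2)}\rceil$, so that $r_{j+1}\ge2r_j$. Call $\mathcal W_{r_j}$ *level $j$*. By Lemma 3.9(b), only finitely many levels are nonempty.

Choose $j_0$, depending only on $p$, with $(1+1/(\kappa+2))^{j_0}\ge8\kappa/\varepsilon$. Simultaneously delete every wire of level $j$ that meets a wire of level at least $j+j_0$. Let $\mathcal W$ be the remaining family.

At any node, the surviving wires belong to at most $j_0$ levels. So (a) holds with $K_1=j_0(\kappa+4)$. With $\gamma=\varepsilon/(8\kappa)$, a wire of level $j$ has $|W|^\gamma\le r_j^{\varepsilon/4}$. Hence
$$\sum_W|W|^{1+\gamma}\le C\mathcal N\sum_jr_j^{-\varepsilon/4}\le C\mathcal N,$$
which is (b).

For (c), if $T<r_0^{\kappa+2}$, require $f$ to be constant. This takes fewer than $n\le C\mathcal NT^{-1-\gamma}$ constraints. Otherwise choose $j$ with
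$$r_j^{\kappa+2}\le T<r_{j+1}^{\kappa+2}\le Cr_j^{\kappa+3}.$$
The deleted wires of level $j$ have total size at most
$$r_j^{2\kappa}(\kappa+4)\sum_{i\ge j+j_0}C\mathcal Nr_i^{-\varepsilon/2}\le C\mathcal Nr_j^{-2\kappa}.$$

Lemma 3.9(c) applies to the form $r_j\mathcal D(f)+2\sum_W\operatorname{Var}(f|_W)$, where the sum is over these deleted wires. Require in addition that $f$ be constant on each of them. Then $\operatorname{Var}\le Cr_j^{\kappa+2}\mathcal D\le CT\mathcal D$. Because $\gamma\le1/(\kappa+3)$, the number of constraints is at most $C\mathcal Nr_j^{-\kappa-4}\le C\mathcal NT^{-1-\gamma}$. ∎

### 3.5. An upper bound for the optimal $J(P)$

*Proof of Theorem 3.2.* Take $\gamma$ and $K_1$ from Proposition 3.8, and put
$$m=\lceil3/\gamma\rceil,\qquad s=1/m,\qquad M=1+6^mK_1,\qquad K=8M.$$
If $n<M$, take $P=\mathbf 1\mathbf 1^{\mathsf T}/n$. Otherwise partition a spanning tree of $G$ into blocks by Lemma 2.2 with $u=M$. Let $G'$ be the simple graph obtained by contracting the blocks of $G$.

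The degree of $G'$ is at most $\Delta(\Delta+1)M$. A set with $|\partial S|\le\phi|S|$ in $G'$ corresponds to a set with ratio at most $2\Delta^2\phi$ in $G$. Thus $G'$ satisfies (3.3) with $\mathcal N=(2\Delta^2)^p\mathcal N_p$, which is at least $n$ by (2.1).

Apply Proposition 3.8 to $G'$ and put a bus on every wire. Together with both orientations of the edges, this is a network over $G'$. Its load is at most $M$, because $K_1$ does not depend on the degree. Let $H$ be its augmented graph, and let $\mathcal E_W$ be the part of $\mathcal E_H$ due to the bus on $W$. Any two nodes $x,y$ of that bus satisfy
$$(f_x-f_y)^2\le24m|W|^{s}\mathcal E_W(f).\tag{3.6}$$

Consequently, the form $\mathcal D(g)=24m\min\{\mathcal E_H(f):f|_{G'}=g\}$ satisfies the hypothesis of Proposition 3.8(c). For $T\ge1$, we obtain $\operatorname{Var}(f|_{G'})\le CT\mathcal E_H(f)$ under $C\mathcal NT^{-1-s}$ constraints.

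Next, (3.6) and Lemma 2.1 give, for each bus,
$$\sum_{z}(f_z-f_{\operatorname{host}(z)})^2\le T\mathcal E_W(f)$$
under $\lfloor C|W|^{1+s}/T\rfloor$ constraints. Since $\lfloor x\rfloor\le x^{1+s}$ for $x\ge0$ and $(1+s)^2\le1+\gamma$, Proposition 3.8(b) bounds their total number by $C\mathcal NT^{-1-s}$.

Under both sets of constraints,
$$\operatorname{Var}(f)\le2\sum_z(f_z-f_{\operatorname{host}(z)})^2+2M\operatorname{Var}(f|_{G'})\le CT\mathcal E_H(f).$$
This is (3.1) with $q=1+s$. Lemmas 3.7 and 3.4 give a matrix $P$ on the original agents with the stated bound on $F_P$. Its range is at most $4(2M-2)+3<K$. Summing over $t$ and using (2.1) bounds $J(P)$. ∎

## 4. Important examples and applications

### 4.1. The critical dimension is one

A family of graphs has *isoperimetric dimension at least $d$* if $|\partial S|\ge c|S|^{1-1/d}$ whenever $0<|S|\le n/2$, with $c$ uniform over the family. Every family of connected graphs has dimension at least one.

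**Corollary 4.1.** Consider connected graphs of bounded degree and doubly stochastic consensus matrices.

1. If the isoperimetric dimension is at least some $d>1$, there are matrices of bounded range, with nonzero entries bounded below, such that $J(P)=O(1)$.
2. For every $\delta>0$, every graph has a matrix with $J(P)=O(n^\delta)$ and range depending only on $\delta$.
3. On trees, every matrix of bounded range has $J(P)=\Omega(\log n)$.

*Proof.* One of any $k$ disjoint sets has at most $n/k$ nodes. In case 1, this gives $h_k\ge c(k/n)^{1/d}$, so $\mathcal N_p\le Cn$ for $p=\min(d,2)$. In general, $h_k\ge k/n$ gives $\mathcal N_p\le n^p$. Summing the bound on $F_P$ in Theorem 3.2 proves 1 and 2.

For a tree and $2\le k\le n/(2\Delta+2)$, apply Lemma 2.2 with $u=\lfloor n/((2\Delta+2)k)\rfloor$. There are at least $2k$ pieces, with fewer than two boundary edges on average. At least $k$ of them have at most four. Hence $h_k\le Ck/n$, and Theorem 3.1 proves 3. ∎

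Part 3 includes complete binary trees. Fast volume growth therefore cannot replace the assumption on cuts.

### 4.2. Failure of the resistance bounds without $P^*P=PP^*$

The lower bounds in [20, Theorems 3.3 and 3.6] assume $P^*P=PP^*$. They involve $\bar{\mathcal R}(C_{P^*P})$, for the conductances $C_{P^*P}=nP^{\mathsf T}\Pi P$, and $\bar{\mathcal R}(\mathcal G(P))$, for the undirected support $\mathcal G(P)$ of $P$. Without that assumption, both bounds can fail by almost a factor of $n$, even when their other parameters stay bounded.

**Corollary 4.2.** For every $\delta>0$, there are arbitrarily large doubly stochastic consensus matrices, with bounded degrees and nonzero entries bounded below, such that
$$J(P)\le C,\qquad\bar{\mathcal R}(\mathcal G(P))\ge cn^{1-\delta},\qquad\bar{\mathcal R}(C_{P^*P})\ge cn^{1-\delta}.$$

*Proof.* Fix $j\ge1$ and let $G$ be the $L\times L^j$ grid. Let $0<|S|\le n/2$. Call a row or column *mixed* if it meets both $S$ and its complement. Each mixed line contains an edge of $\partial S$.

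Suppose $|\partial S|<L/4$. Unmixed rows cross unmixed columns, so all unmixed lines lie on the same side. They cover more than half of the grid and hence lie outside $S$. Thus $|S|\le|\partial S|^2$.

In all cases $|\partial S|\ge\frac14|S|^{1/(j+1)}$. Corollary 4.1 gives a matrix $P$ of bounded range $K$ and bounded cost.

Both resistor networks have conductances at most $1$, supported on pairs within distance $2K$ in $G$. The long coordinate $f$ therefore has energy at most $Cn$ in each. The Dirichlet principle gives $\mathcal R_{xy}\ge(f_x-f_y)^2/(Cn)$, and so
$$\bar{\mathcal R}\ge cL^{2j}/n=cn^{(j-1)/(j+1)}.$$
Take $j$ large. ∎

### 4.3. Application to geometric graphs

We use geometric graphs with bounded parameters as in [17, 20], combining the four parameters into one. A connected graph with nodes in $[0,l]^d$ is *geometric with parameter $\mu$* if:

- distinct nodes are at least $1/\mu$ apart;
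- edges have length at most $\mu$;
- every ball of radius $\mu$ centered in $[0,l]^d$ contains a node;
- graph distance is at most $\mu$ times Euclidean distance.

On these graphs we can determine the supremum of the attainable decay exponents.

**Theorem 4.3.** Let $d\ge2$ and $0<q<d$. There are $K,C,\theta>0$, depending only on $d$, $q$, and $\mu$, such that every such graph has a doubly stochastic consensus matrix of range $K$, with nonzero entries at least $\theta$, satisfying
$$F_P(t)/n\le C(1+t)^{-q}\qquad(t\ge0).$$
In particular, $J(P)=O(1)$ if $q>1$. Conversely, every doubly stochastic consensus matrix of range $K$ on such a graph satisfies $F_P(t)/n\ge c(1+t)^{-d}-1/n$, where $c$ depends only on $d$, $\mu$, and $K$.

The construction takes place on a grid.

**Lemma 4.4.** Let $d\ge2$ and $0<q<d$. For every $L$, there is a network over the grid $\{1,\dots,L\}^d$ that satisfies (3.1) with $\mathcal N=CL^d$. Its load, its degrees, the number of twin pairs through a node, and the constants $C_0,C$ are bounded in terms of $d$ and $q$.

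*Proof.* Choose an integer $\alpha\ge2$ so large that $\beta:=1+(d+1)/\alpha$ satisfies $d/\beta\ge q$. Put $\eta=1/\alpha$ and $m=2\alpha^2$. The *levels* are the numbers $\sigma=2^{2^j}$, $j\ge1$, with $\sigma^\alpha\le L$. If there are none, then $L$ is bounded and the grid itself suffices.

**Construction.** For each level, let
$$I_\sigma=\{1\le i\le L:i\equiv\sigma/2\pmod\sigma\}.$$
Split $I_\sigma$ into consecutive runs of between $\sigma^{2\alpha}$ and $2\sigma^{2\alpha}$ points, using a single run if it is shorter. Regard each run as a path and put a bus on it. The augmented graph of each bus has diameter at most $C\sigma^\eta$. Let $\mathcal B_\sigma$ be the disjoint union of these buses, and let $H_\sigma$ be its augmented graph.

Form the Cartesian power $\mathcal B_\sigma^d$, and call its nodes *junctions*. They have hosts in $I_\sigma^d$. Those whose coordinates all lie in $I_\sigma$ are identified with grid nodes.

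Replace every arc of the power by a link of depth $m$, with $a$ the least even integer satisfying $a^m\ge3\sigma$. Each link has $O(\sigma)$ nodes, and its augmented graph has diameter $O(\sigma^\eta)$. The hosts of its ends lie on a common grid line, at distance $0$, $\sigma$, $2\sigma$, or $3\sigma$. Using Lemma 3.5(c), lay the link along the segment between them, with boundedly many positions per grid node. At distance $0$, use an excursion of length $\sigma$ and back.

Our network is the union of all levels and both orientations of the grid edges. Each level has bounded load. Every host of level $\sigma$ has at least $d-1\ge1$ coordinates in $I_\sigma$, and the sets $I_\sigma$ are disjoint. So each grid node serves at most $d$ levels, and the total load and the degrees are bounded.

**Twin pairs.** We list the twin pairs inside the new links, together with the following ones. Take a twin pair $Z,Z'$ of $\mathcal B_\sigma$ and a coordinate $i$. Let $\tilde Z$ consist of the junctions whose $i$th coordinate is in $Z$ and the interiors of all links incident with them. Define $\tilde Z'$ in the same way.

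The sets $Z$ and $Z'$ are the interiors of isomorphic chains with the same last node. Also, the interior of a link listens only to itself and to its last node. Hence $\tilde Z,\tilde Z'$ is a twin pair. Each node lies in boundedly many listed pairs.

If an arc enters $Z$ from outside, the first interior node of each corresponding link is a tip of $\tilde Z$. Together with Lemma 3.5(b), this shows that neighbors in $H_\sigma^d$ are at bounded distance in the augmented graph of level $\sigma$. That graph has bounded degree. Writing $\mathcal E_\sigma$ for its energy, we conclude that $\mathcal E_{H_\sigma^d}\le C\mathcal E_\sigma$.

**Estimates for one level.** Let $u_\sigma$ be the sum of $f_x^2$ over the junctions of level $\sigma$, and let $v_\sigma$ be the sum over all its nodes. Comparing each interior node with an end of its link gives
$$v_\sigma\le C\sigma u_\sigma+C\sigma^{1+\eta}\mathcal E_\sigma.\tag{4.1}$$

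Let $R>0$. Apply Lemma 2.1 to the differences from one fixed node of a bus on $n_0$ points. It shows that the augmented graph of this bus has at most $1+\lfloor n_0/R\rfloor$ Laplacian eigenvalues below $(C\sigma^\eta R)^{-1}$. Eigenvalues add in Cartesian products. So, if there are $\nu_\sigma$ runs,
$$u_\sigma\le C\sigma^\eta R\,\mathcal E_\sigma\quad\text{under }\big(\nu_\sigma+\lfloor|I_\sigma|/R\rfloor\big)^d\text{ constraints}.\tag{4.2}$$
Here $|I_\sigma|\le2L/\sigma$ and $\nu_\sigma\le\max(1,L/\sigma^{2\alpha})$.

**Combining the levels.** Let $\mathcal E$ be the energy of the whole augmented graph. We claim that for $1\le T\le L$,
$$\|f\|^2\le CT^\beta\mathcal E(f)\quad\text{under }C(L/T)^d\text{ constraints}.\tag{4.3}$$
For $T<4^\alpha$, impose $f=0$. Otherwise let $\tau$ be the level with $\tau^\alpha\le T<\tau^{2\alpha}$. We consider four groups of nodes.

*Levels $\tau\le\sigma\le T$.* There are boundedly many of these. For each, use (4.2) with $R=3T/\sigma$, which takes at most $(2L/T)^d$ constraints. By (4.1), $v_\sigma\le CT^{1+\eta}\mathcal E_\sigma$. In addition, $u_\tau\le CT\mathcal E$.

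*Levels $\sigma>T$.* Require $f=0$ at the junctions and apply Lemma 2.1 to each link. This gives $v_\sigma\le T^{1+\eta}\mathcal E_\sigma$ under $C(L/\sigma)^d(\sigma/T)^{1+\eta}$ constraints. Since $d>1+\eta$, these numbers sum to at most $C(L/T)^d$.

*Grid nodes.* Partition the grid into boxes of side $O(\tau)$, each containing a point of $I_\tau^d$. This gives
$$\sum_{x\in\text{grid}}f_x^2\le C\tau^du_\tau+C\tau^{d+1}\mathcal E\le C\tau^dT\mathcal E.$$

*Levels $\sigma<\tau$.* Here $\sigma^{2\alpha}\le T$, so every run has at most $2T$ points. The eigenvalue count with $R=3T$ shows that each component of $H_\sigma^d$ has spectral gap at least $(C\sigma^\eta T)^{-1}$. At least a fixed proportion of its nodes are grid nodes. Hence
$$u_\sigma\le C\sigma^\eta T\mathcal E_\sigma+C\sum_{x\in\text{grid}}f_x^2\le C\tau^dT\mathcal E.$$
By (4.1), these levels contribute at most $C\tau^{d+1}T\mathcal E\le CT^\beta\mathcal E$ in total. This proves (4.3).

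When $T=L$, the level $\tau$ is the largest and has a single run. The only constraint is then that $f$ sums to zero over its junctions. This can be arranged by adding a constant, so $\operatorname{Var}(f)\le CL^\beta\mathcal E(f)$ for every $f$.

This last inequality gives (3.1) for $T\ge L^\beta$. For smaller $T$, apply (4.3) at $T^{1/\beta}$ and use $d/\beta\ge q$. ∎

*Proof of Theorem 4.3.* Let $M$ be the load bound of Lemma 4.4. If $l<3\mu M$, then $n$ is bounded and we take $P=\mathbf 1\mathbf 1^{\mathsf T}/n$.

Otherwise divide $[0,l]^d$ into $L^d$ congruent cubes with side between $3\mu M$ and $6\mu M$. Each cube contains at least $M$ agents and at most a bounded number. Agents in cubes within grid distance $3$ are at bounded Euclidean distance, and therefore at bounded graph distance. Lemmas 4.4, 3.7, and 3.4 give the upper bound.

For the converse, each row of $P^t$ is a probability vector supported on at most $C(1+t)^d$ nodes. Hence $F_P(t)=\|P^t\|_{\mathrm F}^2-1\ge cn(1+t)^{-d}-1$. ∎

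## 5. Conclusion

We bounded the best LQ cost of bounded-range average consensus, on every connected graph of bounded degree, from above and below in terms of multiway Cheeger constants. Twin pairs supply long resistors that the reversiblization $P^*P$ does not see. They make the cost bounded in every isoperimetric dimension above one. On geometric graphs of dimension at least two, they bring the decay exponent arbitrarily close to the limit set by the speed of communication.

Several questions remain open here:

- Our range grows as $p$ decreases to $1$, and we have not determined the optimal cost at a fixed range.
- We do not know whether Corollary 4.1(1) holds with range one.
- For general graphs, the exponent $s$ in Theorem 3.2 is small. Theorem 4.3 suggests that every $s<p-1$ may be attainable.

## References

[1] D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack, *Variational methods for the kinetic Fokker–Planck equation*, Anal. PDE, 17 (2024).

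[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, *Coherence in large-scale networks: Dimension-dependent limitations of local feedback*, IEEE Trans. Automat. Control, 57 (2012).

[3] R. Berthier, F. Bach, and P. Gaillard, *Accelerated gossip in networks of given dimension using Jacobi polynomial iterations*, SIAM J. Math. Data Sci., 2 (2020).

[4] A. Bou-Rabee and Y. Peres, *The randomly oriented Manhattan lattice in 2D is transient*, arXiv:2609.07621, 2026.

[5] M. Campanino and D. Petritis, *Random walks on randomly oriented lattices*, Markov Process. Related Fields, 9 (2003).

[6] F. Chen, L. Lovász, and I. Pak, *Lifting Markov chains to speed up mixing*, in Proc. STOC, 1999.

[7] J. Chuzhoy, *Routing in undirected graphs with constant congestion*, in Proc. STOC, 2012.

[8] P. Diaconis, S. Holmes, and R. M. Neal, *Analysis of a nonreversible Markov chain sampler*, Ann. Appl. Probab., 10 (2000).

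[9] A. Eberle and F. Lörler, *Relaxation times of non-reversible Markov processes*, arXiv:2607.10801, 2026.

[10] G. Even, J. Naor, S. Rao, and B. Schieber, *Fast approximate graph partitioning algorithms*, SIAM J. Comput., 28 (1999).

[11] F. Garin and S. Zampieri, *Mean square performance of consensus-based distributed estimation over regular geometric graphs*, SIAM J. Control Optim., 50 (2012).

[12] H. Hao and P. Barooah, *Improving convergence rate of distributed consensus through asymmetric weights*, arXiv:1203.2717, 2012.

[13] K. Jung, D. Shah, and J. Shin, *Distributed averaging via lifted Markov chains*, IEEE Trans. Inform. Theory, 56 (2010).

[14] J. J. Karaganis, *On the cube of a graph*, Canad. Math. Bull., 11 (1968).

[15] J. R. Lee, S. Oveis Gharan, and L. Trevisan, *Multiway spectral partitioning and higher-order Cheeger inequalities*, J. ACM, 61 (2014).

[16] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999).

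[17] E. Lovisari, F. Garin, and S. Zampieri, *Resistance-based performance analysis of the consensus algorithm over geometric graphs*, SIAM J. Control Optim., 51 (2013).

[18] H. G. Oral, E. Mallada, and D. F. Gayme, *Performance of single and double-integrator networks over directed graphs*, arXiv:1911.00791, 2019.

[19] P. Raghavan and C. D. Thompson, *Randomized rounding: A technique for provably good algorithms and algorithmic proofs*, Combinatorica, 7 (1987).

[20] T. Yonaiyama and K. Sato, *Performance bound analysis of linear consensus algorithm on strongly connected graphs using effective resistance and reversiblization*, arXiv:2502.19720, 2025.
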